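\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Az}{A^{[0]}}
\newcommand{\Ao}{A^{[1]}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\Ber}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}

\title{A periodic shortcut to the Magnus expansion\\ of isomerisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iserles and MacNamara found the Magnus expansion of the master equation for
isomerisation, with rates $1\pm f(t)$, by summing over binary trees.
A short proof is given here, for any number of molecules and any real, locally
integrable $f$.
It rests on one conjugation and one scalar equation with a periodic boundary condition.
The resulting exponent is exact at all times, and every term of the series is
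an integral of $f$ against a Bernoulli polynomial.
The series itself converges for $t<\pi$ but, contrary to an assertion in their
preprint, need not converge later. We determine exactly when it does.
\end{abstract}

\noindent\textbf{Keywords}: master equation, isomerisation, Magnus expansion,
Floquet theory, Bernoulli polynomials, graph Laplacian

\smallskip
\noindent\textbf{AMS}: 60J28, 34A05, 34A25, 15A16

\section{Introduction}

In the urn model of Paul and Tatiana Ehrenfest, $N$ balls hop independently
between two urns. A chemist may read the balls as molecules and the urns as two
isomers. Once the hopping rates vary in time, the generators at different
instants need not commute, and the logarithm of the solution is described by an
infinite series of commutators, due to Magnus \cite{Magnus}.
Such a series can seldom be summed. Iserles and MacNamara \cite{IM} showed that
for isomerisation it can, by classifying the trees that index its terms,
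attaching a kernel to each tree, and solving a Volterra equation for the sum of
the kernels. We reach the same answer without any of these steps, borrowing
instead an idea as old as Floquet theory \cite{Floquet}.

\subsection{The isomerisation equation}

Let $N\geq1$ molecules react by $S_1\to S_2$ at rate $1+f(t)$ and by
$S_2\to S_1$ at rate $1-f(t)$. The distribution of the number of molecules of
$S_1$ is $\bm{p}(t)=X(t)\bm{p}(0)$, where
\begin{equation}\label{eq:ode}
  X'=\AAA(t)X,\qquad X(0)=I,\qquad \AAA(t)=\Az+f(t)\Ao .
\end{equation}
The two matrices are tridiagonal. On the coordinate vectors
$\bm{e}_0,\ldots,\bm{e}_N$, and with $\bm{e}_{-1}=\bm{e}_{N+1}=\bm{0}$, they act by
\begin{equation}\label{eq:matrices}
\begin{aligned}
  \Az\bm{e}_\ell&=\ell\,\bm{e}_{\ell-1}-N\bm{e}_\ell+(N-\ell)\bm{e}_{\ell+1},\\
  \Ao\bm{e}_\ell&=\ell\,\bm{e}_{\ell-1}+(N-2\ell)\bm{e}_\ell-(N-\ell)\bm{e}_{\ell+1}.
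\end{aligned}
\end{equation}
Throughout, $f$ is real and locally integrable on $[0,\infty)$. Solutions of
differential equations are absolutely continuous and satisfy their equations
almost everywhere. The chemistry requires $|f|\leq1$, but the proofs do not.

\subsection{An exact exponent}

The main result of \cite{IM}, namely Theorem~1 there together with the explicit
formula (18), is that the Magnus expansion of \eqref{eq:ode} has the form
$t\Az+\sigma(t)\Ao$ for a known scalar function $\sigma$.\footnote{All numbering
in, and all comments on, \cite{IM} refer to the arXiv version of January 2017.}
We prove this in Section~\ref{sec:proof}, with
\begin{equation}\label{eq:sigma}
  \sigma(t)=\frac{2t}{\ee^{2t}-1}\int_0^t\ee^{2x}f(x)\D x,\qquad t>0,
\end{equation}
and we check in Section~\ref{sec:agree} that this is the same function.
For a single molecule, \eqref{eq:sigma} is a special case of a formula of Baake
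and Sumner \cite{BS}, whose work is compared with ours in Section~\ref{sec:routes}.

One assertion in \cite{IM} needs amending. The series is said there to converge
for every $t\geq0$. What is true for every $t>0$ is that
$X(t)=\exp(t\Az+\sigma(t)\Ao)$. The series, in its usual ordering by the number
of commutators, can diverge as soon as $t\geq\pi$, and for $f=\sin$ it does
(Section~\ref{sec:conv}).

\section{The Magnus expansion}

Write the Magnus series as $\sum_{m\geq0}\Omega_m(t)$, where
\[
  \Omega_0(t)=\int_0^t\AAA(x)\D x,\qquad
  \Omega_1(t)=-\frac12\int_0^t\left[\int_0^x\AAA(y)\D y,\AAA(x)\right]\!\D x,
\]
and in general $\Omega_m$ collects the terms with $m$ commutators. It is the
contribution of the trees $\mathbb{T}_m$ in \cite{IM,IMNZ}, and it is homogeneous
of degree $m+1$ in $\AAA$. We need only the basic theorem on this series
\cite{Magnus}, \cite[Theorem~3]{MN}: \emph{for any real integrable matrix
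function $\AAA$ with $\int_0^t\|\AAA(x)\|_2\D x<\pi$, the series converges and
the exponential of its sum is the fundamental solution at time $t$.}
In particular, let $X_\eps'=\eps\AAA X_\eps$ and $X_\eps(0)=I$. Then, for fixed
$t$ and all sufficiently small real $\eps$,
\begin{equation}\label{eq:magnus}
  X_\eps(t)=\exp\sum_{m=0}^\infty\eps^{m+1}\Omega_m(t).
\end{equation}

\subsection{A conjugation}\label{sec:conj}

Identify $\bm{e}_\ell$ with the monomial $\xi^{N-\ell}\eta^\ell$. Then
\eqref{eq:matrices} reads
\begin{equation}\label{eq:operators}
  \Az=-(\xi-\eta)(\partial_\xi-\partial_\eta),\qquad
  \Ao=(\xi-\eta)(\partial_\xi+\partial_\eta).
\end{equation}
On the basis $v_r=(\xi+\eta)^{N-r}(\xi-\eta)^r$, $r=0,\ldots,N$, and with
$v_{N+1}=0$, we therefore have
\begin{equation}\label{eq:ladder}
  \Az v_r=-2r\,v_r,\qquad \Ao v_r=2(N-r)\,v_{r+1}.
\end{equation}
This gives $[\Ao,\Az]=2\Ao$, the relation noticed in \cite{IM}. (It shows at
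once that every commutator in the series is a multiple of $\Ao$. The substance
of the theorem is the value of the multiple.)

Put $S(c)=\exp(\frac12c\Ao)$. The derivative of $S(c)\Az S(c)^{-1}$ with respect
to $c$ is $\frac12S(c)[\Ao,\Az]S(c)^{-1}=\Ao$, so
\begin{equation}\label{eq:conj}
  S(c)\Az S(c)^{-1}=\Az+c\Ao .
\end{equation}

\subsection{A role for periodicity}\label{sec:proof}

Fix $t>0$ and a real $\eps\neq0$. For \emph{any} solution of the scalar equation
$u'=2\eps(f-u)$,
\begin{equation}\label{eq:gauge}
  X_\eps(s)=S(u(s))\,\ee^{\eps s\Az}S(u(0))^{-1}.
\end{equation}
Indeed, the right-hand side equals $I$ at $s=0$, and by \eqref{eq:conj}
differentiation multiplies it on the left by
$\frac12u'\Ao+\eps(\Az+u\Ao)=\eps\AAA$.

The initial value of $u$ is at our disposal, and \emph{we choose it so that
$u(t)=u(0)$}. Since $\ee^{2\eps t}u(t)-u(0)=2\eps\int_0^t\ee^{2\eps x}f(x)\D x$,
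this means $u(0)=F(\eps)/t$, where
\begin{equation}\label{eq:F}
  F(\eps)=\frac{2\eps t}{\ee^{2\eps t}-1}\int_0^t\ee^{2\eps x}f(x)\D x .
\end{equation}
At $s=t$ the product \eqref{eq:gauge} is now a similarity transformation, which
passes inside the exponential. By \eqref{eq:conj} again,
\begin{equation}\label{eq:exact}
  X_\eps(t)=\exp\!\left(\eps t\Az+\eps F(\eps)\Ao\right).
\end{equation}
Setting $\eps=1$ gives the exact solution, because $F(1)=\sigma(t)$.

It remains to read off the terms of the series. The Bernoulli polynomials are
defined by $z\ee^{zy}/(\ee^z-1)=\sum_m\Ber_m(y)z^m/m!$. For each $|z|<2\pi$ this
expansion converges uniformly in $y\in[0,1]$, by Cauchy's estimates. Taking
$z=2\eps t$ and $y=x/t$, we obtain for $|\eps|<\pi/t$
\begin{equation}\label{eq:terms}
  F(\eps)=\sum_{m=0}^\infty\sigma_m(t)\eps^m,\qquad
  \sigma_m(t)=\frac{(2t)^m}{m!}\int_0^t\Ber_m\!\left(\frac xt\right)f(x)\D x .
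\end{equation}
The exponents in \eqref{eq:magnus} and \eqref{eq:exact} both tend to zero with
$\eps$, and the exponential is one-to-one near zero. Hence they coincide for
small $\eps$, and we may equate powers of $\eps$. This establishes

\begin{theorem}\label{thm:main}
Let $N\geq1$, let $f$ be real and locally integrable, and define $\sigma$ and
$\sigma_m$ by \eqref{eq:sigma} and \eqref{eq:terms}. For every $t>0$, the
solution of \eqref{eq:ode} is
\[
  X(t)=\exp\Omega(t),\qquad \Omega(t)=t\Az+\sigma(t)\Ao,
\]
and the terms of its Magnus expansion are
\[
  \Omega_0(t)=t\Az+\sigma_0(t)\Ao,\qquad
  \Omega_m(t)=\sigma_m(t)\Ao,\quad m\geq1 .
\]
If $t<\pi$, then $\sum_m\Omega_m(t)$ converges to $\Omega(t)$.
\end{theorem}

For example,
\[
  \sigma_1(t)=\int_0^t(2x-t)f(x)\D x,\qquad
  \sigma_2(t)=\int_0^t\left(2x^2-2xt+\tfrac13t^2\right)f(x)\D x .
\]
The auxiliary function has a chemical meaning. When $\eps=1$, the equation
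$u'=2(f-u)$ is the reaction rate equation for the relative excess
$u=([S_2]-[S_1])/([S_1]+[S_2])$. Thus $\sigma(t)/t$ is the one initial excess
that is reproduced at time $t$.

\subsection{Agreement with the sum over trees}\label{sec:agree}

For continuously differentiable $f$, the answer in \cite[(16)--(18)]{IM} is
\[
  \sigma(t)=tf(t)+h(t)\int_0^txf'(x)\Theta(t,x)\D x,\qquad
  h(t)=\frac{t(1-\ee^{-2t})}{1-2t-\ee^{-2t}},
\]
where $\Theta$ solves $h(t)\Theta(t,x)=\int_x^t\Theta(y,x)\D y-1$.
As a function of $t$, the product $h\Theta$ has logarithmic derivative $1/h$ and
equals $-1$ at $t=x$. The function $\varphi(t)=t/(\ee^{2t}-1)$ also has
logarithmic derivative $1/h$, so $h(t)\Theta(t,x)=-\varphi(t)/\varphi(x)$.
Their formula becomes
\[
  \sigma(t)=tf(t)-\varphi(t)\int_0^t(\ee^{2x}-1)f'(x)\D x,
\]
and an integration by parts turns it into \eqref{eq:sigma}.

\subsection{Convergence of the series}\label{sec:conv}

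Convergence for all $t$ is inferred in \cite{IM} from the good behaviour of the
closed formula on the real axis. However, the Magnus series is a Taylor series
in $\eps$, so it also feels complex singularities. This mechanism is familiar
from $2\times2$ triangular examples \cite[Example~3]{MN},
\cite[Section~1.A]{Lakos}. Here it gives a complete answer.

\begin{theorem}\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:main}, the series $\sum_m\Omega_m(t)$
converges at a given $t>0$ if and only if
\[
  \hat f_k:=\int_0^t\ee^{2\pi\ii kx/t}f(x)\D x=0
  \qquad\text{for all integers $k$ with } 1\leq k\leq t/\pi .
\]
In that case its sum is $\Omega(t)$. Otherwise its terms do not tend to zero.
\end{theorem}

\begin{proof}
By \eqref{eq:F}, $F$ is meromorphic in $\mathbb{C}$. Its only possible poles are
at $\eps=\pi\ii k/t$ for integers $k\neq0$, and such a point is a pole precisely
when $\hat f_k\neq0$. Since $\hat f_{-k}$ is the conjugate of $\hat f_k$, the
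condition says that $F$ has no pole in the closed unit disc. If it holds, the
Taylor series \eqref{eq:terms} converges at $\eps=1$ to $F(1)=\sigma(t)$.

Conversely, suppose that $\Omega_m(t)\to0$. Then $\sigma_m(t)\to0$, because
$\Ao\neq0$. Hence \eqref{eq:terms} converges in the open unit disc, and
$(1-|\eps|)F(\eps)\to0$ as $|\eps|\uparrow1$. This rules out poles both inside
the unit circle and on it.
\end{proof}

Consider $f(x)=\sin x$, the example simulated by Kormann and MacNamara
\cite{KM}. With $\omega=2\pi/t$, integration gives
\[
  (1-\omega^2)\hat f_1=1-\cos t+\ii\omega\sin t,
\]
so $\hat f_1\neq0$ unless $t=2\pi n$ for an integer $n\geq1$. In that event
$\hat f_n=\pi\ii n\neq0$ and $n\leq t/\pi$. Therefore \emph{for $f=\sin$ the
Magnus series diverges at every $t\geq\pi$.}

The practical message of \cite{IM}, that the series tolerates unusually long
steps, survives. By \eqref{eq:conj} and \eqref{eq:ladder}, $\AAA(x)$ always has
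the eigenvalue $-2N$, so the general condition $\int_0^t\|\AAA\|_2<\pi$ forces
$t<\pi/(2N)$. The true guarantee, $t<\pi$, is independent of $N$.

\section{Spectra and exponentials of the two matrices}

Choosing $u(0)=0$ and $\eps=1$ in \eqref{eq:gauge} separates the two matrices:
\[
  \ee^{\Omega(t)}=\ee^{q\Ao}\ee^{t\Az},\qquad q=\frac{1-\ee^{-2t}}{2t}\,\sigma(t).
\]
(This value of $q$ corrects the one at the end of \cite[Section~2.5]{IM}.)
The two factors are evaluated in \cite[Theorems~2--4]{IM}, and those results also
follow quickly from \eqref{eq:operators}. The part concerning $\Az$ is classical:
$\Az+NI$ is the Kac matrix, and $V$ below is the Krawtchouk matrix, well known to
be a symmetric power of the $2\times2$ Hadamard matrix \cite{FK,Kocik}.

\begin{theorem}
For $m,n=0,\ldots,N$, let
\[
  V_{m,n}=\sum_j(-1)^j\binom nj\binom{N-n}{m-j},\qquad
  W_{m,n}=\frac{(-1)^{m-n}}{n!}\binom{N-n}{m-n},
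\]
where binomial coefficients vanish outside their usual range. Let $E$ have ones
on the superdiagonal and zeros elsewhere. Then $V^2=2^NI$,
$(W^{-1})_{m,n}=m!\binom{N-n}{m-n}$, and
\[
  \Az=V\operatorname{diag}(0,-2,\ldots,-2N)V^{-1},\qquad \Ao=WEW^{-1}.
\]
Consequently $\ee^{t\Az}=2^{-N}V\operatorname{diag}(1,\ee^{-2t},\ldots,\ee^{-2Nt})V$
and $\ee^{q\Ao}=W\ee^{qE}W^{-1}$.
\end{theorem}

\begin{proof}
Column $n$ of $V$ lists the coefficients of $v_n$, so \eqref{eq:ladder}
diagonalises $\Az$. Moreover, $V$ is the substitution
$(\xi,\eta)\mapsto(\xi+\eta,\xi-\eta)$, whose square doubles both variables.
Column $n$ of $W$ lists the coefficients of $w_n=\eta^n(\xi-\eta)^{N-n}/n!$.
As $\partial_\xi+\partial_\eta$ annihilates $\xi-\eta$, we have $\Ao w_0=0$ and
$\Ao w_n=w_{n-1}$ for $n\geq1$, that is, $\Ao W=WE$. Finally, expanding
$((\xi-\eta)+\eta)^{N-n}\eta^n=\sum_m m!\binom{N-n}{m-n}w_m$ gives $W^{-1}$.
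\end{proof}

\section{Discussion}

\subsection{Other routes to $\sigma$}\label{sec:routes}

The closest work after \cite{IM} is that of Baake and Sumner \cite{BS} on
equal-input generators, which include all $2\times2$ generators. The square of
such a matrix is a multiple of the matrix itself. This lets them solve the
equation and then sum the power series of the logarithm, and their formula (12)
contains \eqref{eq:sigma} for $N=1$. For $N\geq2$ that multiplication rule fails,
and a further step, such as passing to symmetric powers, is needed. For a wider
class \cite[Section~4]{BS} they instead sum the iterated commutators in Magnus's
differential equation for $\Omega$ and integrate the result.

Another route starts from a Wei--Norman product of two exponentials \cite{WN},
as in \cite[Section~4.2]{IM}. The factors can then be merged by the closed
Baker--Campbell--Hausdorff formula of Van-Brunt and Visser \cite{VV}.

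Each of these routes has a stage at which a logarithm or a series of commutators
must be evaluated. The condition $u(t)=u(0)$ removes that stage: the exponent is
obtained from \eqref{eq:conj} alone, for all $N$ and all $t$ together. The
ingredients are old. A periodic change of variables that makes the coefficients
constant is the idea of Floquet \cite{Floquet}, and its connection with the
Magnus series is reviewed in \cite{BCOR}. The parameter $\eps$ is used as in
\cite{MN}. Our contribution is to observe that $f$ need not be periodic, since
the condition can be imposed on $[0,t]$ for each $t$ separately, and that for
\eqref{eq:ode} it reduces the whole problem to one linear equation for one number.

\subsection{The exponent as a graph Laplacian}

By \eqref{eq:sigma}, $\sigma(t)/t$ is the mean of $f$ with respect to the
probability density $2\ee^{2x}/(\ee^{2t}-1)$ on $[0,t]$. If $|f|\leq1$, it
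follows that $|\sigma(t)/t|\leq1$. Then $\Omega(t)/t$ is itself the generator of
an isomerisation, with the constant rates $1\pm\sigma(t)/t$, and it reproduces
$X(t)$ exactly. For $N=1$ this embedding property is contained in
\cite[Theorem~3.4]{BS}.

\section{Conclusions}

The Magnus exponent of isomerisation is the elapsed time multiplied by a frozen
generator, and the value at which $f$ is frozen comes from the periodic solution
of the reaction rate equation. Expanding that value in $\eps$ produces every
term of the Magnus series, and its poles decide whether the series converges.

\end{document}
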